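\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}} \def\w{\mathbf{w}}
\def\e{\mathbf{e}} \def\g{\mathbf{g}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\bd{\mathbf{d}} \def\bb{\mathbf{b}} \def\zero{\mathbf{0}}
\def\bxi{\boldsymbol{\xi}} \def\bet{\boldsymbol{\eta}} \def\bnu{\boldsymbol{\nu}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\D{\mathbf{D}}
\def\E{\mathbf{E}} \def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\bH{\mathbf{H}}
\def\I{\mathbf{I}} \def\J{\mathbf{J}} \def\M{\mathbf{M}} \def\N{\mathbf{N}}
\def\Q{\mathbf{Q}} \def\R{\mathbf{R}} \def\bS{\mathbf{S}} \def\T{\mathbf{T}}
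\def\W{\mathbf{W}} \def\Z{\mathbf{Z}} \def\bPi{\boldsymbol{\Pi}}
\def\cB{\mathcal{B}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}}
\def\cS{\mathcal{S}} \def\cU{\mathcal{U}} \def\cV{\mathcal{V}}
\def\reals{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}

\title{A Sharp Curvature-Sharing Threshold for Primal-Dual Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far curvature information must travel through a network before it protects a primal-dual consensus method from ill-conditioning. We study stationary iterations with symmetric primal and dual preconditioners, in which each node tunes its part of the dual matrix from the Hessians within $r$ hops. Let $p$ be the dimension of the decision variable and $r_p$ the smallest radius for which any $p+1$ nodes lie in a common ball. Consider quadratic costs with condition number $\kappa$ whose Hessians differ by at most a factor $\beta$ across each edge. For $r\geq1$, the optimal worst-case number of iterations per digit of accuracy is $\min\{\kappa,\beta^{(r_p-r)_+}\}^{1/2}$, up to factors that do not involve $\kappa$ or $\beta$. A rate independent of conditioning is possible exactly when $r\geq r_p$. Below this threshold, and without a similarity assumption, no dual preconditioner improves on the order attained by a scalar stepsize. At the threshold, an explicit method has a rate determined by the network, and it keeps this rate locally when the Hessians are replaced by unsafeguarded BFGS matrices. Finite termination has a second threshold, the radius of the graph.
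\end{abstract}

\section{Introduction}\label{sec_intro}

In decentralized consensus optimization, the nodes of a network minimize a sum of private costs by exchanging messages along edges. Primal-dual methods are a standard tool for this task. Each node moves its copy of the decision variable downhill on a Lagrangian, and a multiplier accumulates the disagreement between neighbors. The iterations are cheap and converge linearly to the exact solution \cite{extra,admm}, but the rate deteriorates as the condition number grows.

A natural remedy is to use curvature. ESOM preconditions the primal step with a truncated Newton series \cite{esom}. Eisen, Mokhtari, and Ribeiro observed that this leaves the dual problem ill-conditioned. Their primal-dual quasi-Newton (PD-QN) method therefore adds a dual preconditioner, assembled from curvature estimates that each node maintains for its neighborhood \cite{pdqn}. Later methods share this two-sided design \cite{dish,dpdm}. They do well in experiments, but their guarantees still depend on the condition number.

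This design raises a question that, to our knowledge, has not been studied. \emph{How large must the neighborhoods be for the dual preconditioner to remove the condition number?} To separate this issue from that of estimation, we give each node the exact Hessians of all nodes within $r$ hops and let it use them in any way.

The answer depends on the dimension $p$ of the decision variable. Let $r_p$ be the least radius such that any $p+1$ nodes lie in one ball of the graph. Suppose the costs have condition number $\kappa$, adjacent Hessians agree within a factor $\beta$, and the primal series is truncated at order $K$. For $r\geq1$ we prove that the best worst-case number of iterations per digit of accuracy is
\begin{equation}\label{eq_headline}
\Theta\Bigg(1+\sqrt{\frac{\min\{\kappa,\ \beta^{(r_p-r)_+}\}}{K+1}}\ \Bigg)
\end{equation}
on every connected graph, with constants that depend only on $p$ and the number of nodes. Once the second term of the minimum is the smaller one, each further hop is worth a factor of order $\sqrt\beta$, until $r$ reaches $r_p$. Without a similarity assumption, the complexity remains of order $\sqrt\kappa$ for all $r<r_p$ and then drops to a constant. The threshold is never less than half the diameter. On the $20$-node network used in \cite{pdqn}, letting every node know $17$ of the Hessians removes the condition number when $p=5$, but not when $p=6$.

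We first define the class of methods and review earlier work (Section \ref{sec_problem_formulation}). We then describe a method that shares curvature over $r$ hops (Section \ref{sec_method}). The analysis proves \eqref{eq_headline}, locates the threshold for finite termination, and extends the upper bound at $r=r_p$ to BFGS matrices and nonquadratic costs (Section \ref{sec_convergence}). Finally, we evaluate the thresholds on specific networks and discuss the limits of the results (Section \ref{sec_examples}).

\section{Problem Formulation}\label{sec_problem_formulation}

Let the network be a connected undirected graph with $n\geq2$ nodes, a set $\cE$ of $m$ edges, and hop distance $d(i,j)$. Node $i$ holds a strongly convex cost $f_i$ on $\reals^p$ and a local variable $\x_i$. With $\x=[\x_1;\dots;\x_n]$, the problem is
\begin{equation}\label{eq_problem}
\min_{\x}\ f(\x):=\sum_{i=1}^nf_i(\x_i)\quad\text{s.t. }\ \x_1=\dots=\x_n .
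\end{equation}
The feasible set is the range of $\J:=\mathbf{1}\otimes\I_p$. We write $\x^*$ for the solution and $\y^*:=-\nabla f(\x^*)$ for its multiplier, which satisfies $\J^T\y^*=\zero$.

Unless stated otherwise, the costs are quadratic, with $f_i(\x_i)=\frac12\x_i^T\F_i\x_i+\bb_i^T\x_i$ and $\F:=\diag(\F_1,\dots,\F_n)$. For $1\leq\beta\leq\kappa$, let $\cF(\kappa,\beta)$ be the set of Hessians with
\begin{equation}\label{eq_class}
\I\preceq\F_i\preceq\kappa\I,\qquad \F_i\preceq\beta\F_j\ \text{ for all adjacent } i,j.
\end{equation}
The second condition is vacuous when $\beta=\kappa$.

\subsection{Preconditioned primal-dual methods}

We consider iterations started with $\J^T\y_0=\zero$ and given by
\begin{align}
\x_{t+1}&=\x_t-\G^{-1}\big(\nabla f(\x_t)+\y_t+\N\x_t\big),\label{eq_primal}\\
\y_{t+1}&=\y_t+\M\x_{t+1}.\label{eq_dual}
\end{align}
Here $\G$ is the primal matrix, $\M$ is the dual matrix, and $\N$ is the penalty of the augmented Lagrangian.

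\begin{definition}\label{def_rule}
A \emph{rule of range $r$ and order $K$} assigns symmetric matrices $\G,\N,\M$ to each $\F\in\cF(\kappa,\beta)$ so that:
\begin{enumerate}
\item[(R1)] $\M\succeq\zero$, $\N+\M\succeq\zero$, and $\M\J=\N\J=\zero$;
\item[(R2)] $\D/(K+1)\preceq\G\preceq\D$ for some block diagonal $\D\succ\zero$;
\item[(R3)] the $i$th block row of $\M$ depends only on those $\F_k$ with $d(i,k)\leq r$.
\end{enumerate}
\end{definition}

Condition (R1) preserves $\J^T\y_t=\zero$, which exactness requires. Condition (R2) holds for the truncated series of \cite{esom,pdqn}, by the calculation in Lemma \ref{lemma_series}. It excludes the centralized method of multipliers with an arbitrarily large penalty. Only (R3) restricts information. A rule may know the graph, $\kappa$, and $\beta$. It may be discontinuous, its matrices may be dense, and $\G$ and $\N$ may depend on all the Hessians. Table \ref{tab_methods} lists some instances. Methods that use $\x_t$ in place of $\x_{t+1}$ in \eqref{eq_dual}, such as DISH, are included by taking $\y_t+\M\x_t$ as the dual variable and subtracting $\M$ from the penalty.

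The error $(\x_t-\x^*,\y_t-\y^*)$ evolves under a linear map $\T$ of the space $\reals^{np}\times\ker\J^T$. Let $\rho$ be its spectral radius. Define $\tau:=1/(1-\rho)$, with $\tau:=\infty$ if $\rho\geq1$. Asymptotically, $\tau$ iterations reduce the error by a constant factor. We seek
\begin{equation}\label{eq_minimax}
\tau^*:=\inf_{\text{rules of range $r$, order $K$}}\ \ \sup_{\F\in\cF(\kappa,\beta)}\tau .
\end{equation}
The relevant graph parameter turns out to be
\begin{equation}\label{eq_rp}
r_p:=\max_{1\leq|\cS|\leq p+1}\ \min_{v}\ \max_{k\in\cS}\ d(v,k),
\end{equation}
where $\cS$ ranges over sets of nodes and $v$ over nodes. It is nondecreasing in $p$. The value $r_1$ is half the diameter, rounded up, and $r_{n-1}$ is the radius $\rad:=\min_v\max_kd(v,k)$.

\begin{table}[t]
\centering
\caption{Instances of \eqref{eq_primal}--\eqref{eq_dual} on quadratic costs. The matrix $\Z$ is a mixing matrix and $\C_i$ is a function of $\F_i$.}
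\label{tab_methods}
\begin{tabular}{l|lll}
 & Primal matrix & Dual matrix & Range\\\hline
EXTRA \cite{extra} & Scalar & $\alpha(\I-\Z)$ & $0$\\
ADMM \cite{admm} & Block diagonal & Scaled Laplacian & $0$\\
ESOM \cite{esom} & Series & $\alpha(\I-\Z)$ & $0$\\
DISH \cite{dish} & Block diagonal & $(\I-\Z)\diag(\C_i)(\I-\Z)$ & $1$\\\hline
\textbf{SC-PD} & Series & \eqref{eq_weights}--\eqref{eq_laplacians} & $r$
\end{tabular}
\end{table}

\begin{remark}\label{rmk_symmetric}
The dual step in \cite{pdqn} is $\alpha\bH^{-1}(\I-\Z)\x_{t+1}$. For a constant $\bH$ it conserves $\J^T\bH\y_t$ and not, in general, $\J^T\y_t$. A limit reached from $\y_0=\zero$ then solves $\J^T\bH\nabla f(\x)=\zero$, which need not be the optimality condition of \eqref{eq_problem}. Applying $\bH^{-1}$ to the multiplier of the constraint $(\I-\Z)^{1/2}\x=\zero$ gives instead $\M=\alpha(\I-\Z)^{1/2}\bH^{-1}(\I-\Z)^{1/2}$. This symmetric form of PD-QN satisfies (R1).
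\end{remark}

\subsection{Related Work}

Existing results fall into three groups. The first uses curvature from a node or its neighbors \cite{esom,pdqn,dish,dpdm,curvature}. These papers give linear rates that depend on the condition number. They do not decide whether a better use of the same information could remove that dependence.

The second group lets curvature cross the whole network. Newton--Raphson consensus \cite{nrc} and the method of Liu, Zhang, So, and Ling \cite{liu} average the Hessians, and the latter has a local rate independent of $\kappa$. Teixeira et al.\ optimize the edge weights of ADMM using the aggregate Hessian \cite{teixeira}. Zhang, Kleijn, and Heusdens show that matrix weights accumulated along a tree make the primal-dual method of multipliers terminate on quadratics \cite{pdmm}. The sufficiency half of Theorem \ref{thm_finite} is an adaptation of their construction. Our results cover the ranges between these two groups and provide matching lower bounds.

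The third group proves communication lower bounds of order $\sqrt\kappa$ \cite{arjevani,scaman}. These apply to more general iterations than ours. However, they need a dimension that grows with the number of iterations, and their models do not let nodes share Hessians. Our lower bound holds in every fixed dimension, even when each node knows most of the Hessians.

Several ideas are borrowed. Restricting the model data available to each local designer comes from control theory \cite{langbort,farokhi}. Lemma \ref{lemma_helly} is a weighted Poincar\'e inequality in the spirit of \cite{pechstein}, in which Helly's theorem handles the matrix weights. Helly-type arguments serve a different purpose in constraints consensus \cite{notarstefano}. Identity \eqref{eq_sum_rule} is analogous to the eigenvalue formula for Kemeny's constant \cite{kemeny}, and the alternating sums in Appendix \ref{app_lower} resemble the cube argument of multiparty communication complexity \cite{bns}.

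\medskip\noindent{\bf Notation remark.} We write $(a)_+:=\max\{a,0\}$ and $\|\x\|_\A^2:=\x^T\A\x$. For an $np\times np$ matrix $\A$, the sum of all its blocks is $\bar\A:=\J^T\A\J$, so that $\bar\F=\sum_i\F_i$. Sums over $\cE$ count each edge once, $j\sim i$ denotes adjacency, and $\dagger$ denotes the pseudoinverse.

\section{Shared-Curvature Primal-Dual (SC-PD) Method}\label{sec_method}

Newton's method on the unaugmented dual problem uses the dense matrix $\Q:=\F-\F\J\bar\F^{-1}\J^T\F$ in \eqref{eq_dual}. Its quadratic form is
\begin{equation}\label{eq_Q}
\x^T\Q\x=\min_{\z\in\reals^p}\sum_{k=1}^n\|\x_k-\z\|_{\F_k}^2 .
\end{equation}
A good dual matrix must be large enough to dominate $\Q$. It must also be small in the directions where all costs are flat, since otherwise stability forces short primal steps there. SC-PD balances the two demands by lending the Hessian of each node to the edges near it.

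\subsection{Dual update}

Fix $r\geq1$ and $\alpha>0$. The weight of the edge $\{i,j\}$ is a multiple of the sum of the Hessians known to both endpoints,
\begin{equation}\label{eq_weights}
\W_{ij}:=\alpha\sum_{k:\ d(i,k)\leq r,\ d(j,k)\leq r}\F_k .
\end{equation}
Define symmetric matrices $\M$ and $\M_+$ by
\begin{equation}\label{eq_laplacians}
\begin{aligned}
\x^T\M\x&=\sum\nolimits_{\{i,j\}\in\cE}\|\x_i-\x_j\|^2_{\W_{ij}},\\
\x^T\M_+\x&=\sum\nolimits_{\{i,j\}\in\cE}\|\x_i+\x_j\|^2_{\W_{ij}} .
\end{aligned}
\end{equation}
Then $\M$ satisfies (R3), and \eqref{eq_dual} needs one exchange between neighbors.

\subsection{Primal update}

We take $\N:=\M$. The Hessian of the augmented Lagrangian splits as $\F+\M=\D-\M_+$, where $\D$ is block diagonal with blocks $\D_i:=\F_i+2\sum_{j\sim i}\W_{ij}$. As in \cite{esom,pdqn}, we truncate the series for its inverse and set
\begin{equation}\label{eq_series}
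\G^{-1}:=\sum_{k=0}^K(\D^{-1}\M_+)^k\D^{-1}.
\end{equation}
Applying $\G^{-1}$ takes $K$ exchanges, and node $i$ uses only the Hessians within $r$ hops. Replacing \eqref{eq_weights} by the \emph{scalar weights} $\W_{ij}=\alpha\I$ gives a version of ESOM, which has range $0$.

\subsection{SC-PD Summary}

When Hessians are unavailable, node $k$ forms the variations $\bu_{k,t}:=\x_{k,t+1}-\x_{k,t}$ and $\bv_{k,t}:=\nabla f_k(\x_{k,t+1})-\nabla f_k(\x_{k,t})$, as in \cite{dpdm}. These define the BFGS matrices
\begin{equation}\label{eq_bfgs}
\B_{k,t+1}=\B_{k,t}+\frac{\bv_{k,t}\bv_{k,t}^T}{\bu_{k,t}^T\bv_{k,t}}-\frac{\B_{k,t}\bu_{k,t}\bu_{k,t}^T\B_{k,t}}{\bu_{k,t}^T\B_{k,t}\bu_{k,t}},
\end{equation}
with no change when $\bu_{k,t}=\zero$. Each pair is relayed for $r$ hops at one hop per iteration. At time $t$, all nodes within $r$ hops of $k$ can therefore form $\hat\B_{k,t}:=\B_{k,(t-r)_+}$ and use it in place of $\F_k$. Algorithm \ref{alg_scpd} gives the resulting method. An iteration costs one gradient evaluation and $K+1$ exchanges. The last exchange is longer than the others, since it carries up to one pair for each node within $r$ hops.

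\begin{algorithm}[t]
\caption{Quasi-Newton SC-PD at node $i$}\label{alg_scpd}
\begin{algorithmic}[1]\small
\REQUIRE $\x_{j,0}$ for $d(i,j)\leq1$; $\y_{i,0}$; $\B_{k,0}\succ\zero$ for $d(i,k)\leq r$
\FOR{$t=0,1,2,\dots$}
\STATE Form $\W_{ij}$ and $\D_i$ with $\hat\B_{k,t}$ in place of $\F_k$
\STATE $\g_i=\nabla f_i(\x_{i,t})+\y_{i,t}+\sum_{j\sim i}\W_{ij}(\x_{i,t}-\x_{j,t})$
\STATE $\bd_i=-\D_i^{-1}\g_i$
\FOR{$K$ rounds}
\STATE Exchange $\bd_i$; set $\bd_i\leftarrow\D_i^{-1}[\sum_{j\sim i}\W_{ij}(\bd_i+\bd_j)-\g_i]$
\ENDFOR
\STATE $\x_{i,t+1}=\x_{i,t}+\bd_i$; form $(\bu_{i,t},\bv_{i,t})$
\STATE Exchange $\x_{i,t+1}$, relay the pairs, and apply \eqref{eq_bfgs}
\STATE $\y_{i,t+1}=\y_{i,t}+\sum_{j\sim i}\W_{ij}(\x_{i,t+1}-\x_{j,t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec_convergence}

We begin with the matrices of SC-PD. The first lemma compares the truncated series with the matrices from which it is built.

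\begin{lemma}\label{lemma_series}
For any weights $\W_{ij}\succ\zero$, the matrix $\G$ in \eqref{eq_series} satisfies (R2) and
\begin{equation}\label{eq_G_bounds}
\F+\M\preceq\G\preceq\F+\M+\M_+/(K+1).
\end{equation}
\end{lemma}

\begin{proof}
Multiply all matrices on both sides by $\D^{-1/2}$. On an eigenvector of the scaled $\M_+$ with eigenvalue $\sigma\in[0,1)$, the scaled $\F+\M$ acts as $1-\sigma$ and the scaled $\G$ acts as $g=(1+\sigma+\dots+\sigma^K)^{-1}$. We have $1/(K+1)\leq g\leq1$ and $g-(1-\sigma)=g\sigma^{K+1}\in[0,\sigma/(K+1)]$.
\end{proof}

The dimension enters through Helly's theorem: finitely many convex sets in $\reals^p$ have a common point whenever any $p+1$ or fewer of them do \cite[Ch.~1]{matousek}.

\begin{lemma}\label{lemma_helly}
Let $1\leq r\leq r_p$, and let $\zero\prec\F_i\preceq\beta\F_j$ for all adjacent $i,j$. With the weights \eqref{eq_weights},
\begin{equation}\label{eq_poincare}
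\Q\preceq\frac{nr_p\beta^{r_p-r}}{\alpha}\M,\quad \M_+\preceq8m\max\{\alpha,r\}(\F+\M).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\x$ and let $\mathcal{C}_k\subset\reals^p$ be the convex hull of $\{\x_v:d(v,k)\leq r_p\}$. By \eqref{eq_rp}, any $p+1$ or fewer of these sets share one of the points $\x_v$. Hence some $\z$ belongs to all of them.

Fix $k$. By convexity of the norm, there is a node $v$ with $d(v,k)\leq r_p$ and $\|\x_k-\z\|_{\F_k}\leq\|\x_k-\x_v\|_{\F_k}$. Let $k=v_0,\dots,v_l=v$ be a shortest path, and put $\Delta:=r_p-r$. For $j<l$, the node $k'=v_{\min\{j,\Delta\}}$ is within $r$ hops of both $v_j$ and $v_{j+1}$. Therefore
\[
\F_k\preceq\beta^\Delta\F_{k'}\preceq(\beta^\Delta/\alpha)\W_{v_jv_{j+1}}.
\]
The Cauchy--Schwarz inequality along the path gives $\|\x_k-\z\|_{\F_k}^2\leq(r_p\beta^\Delta/\alpha)\,\x^T\M\x$. Summing over $k$ and using \eqref{eq_Q} proves the first bound.

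For the second, let $E_k$ be the sum of $\|\x_i-\x_j\|_{\F_k}^2$ over the edges with both endpoints within $r$ hops of $k$. Then $\x^T\M\x=\alpha\sum_kE_k$. If $d(v,k)\leq r$, a shortest path gives $\|\x_v\|_{\F_k}^2\leq2\|\x_k\|_{\F_k}^2+2rE_k$. Consequently
\[
\x^T\M_+\x\leq8m\alpha\sum_k\big(\|\x_k\|_{\F_k}^2+rE_k\big)=8m\,\x^T(\alpha\F+r\M)\x .\qedhere
\]
\end{proof}

Inequalities of this form are enough to bound the rate.

\begin{lemma}\label{lemma_upper}
For any weights $\W_{ij}\succ\zero$, let $\N=\M$ and $\G$ be given by \eqref{eq_laplacians}--\eqref{eq_series}. If $\Q\preceq a\M$ and $\M_+\preceq b(\F+\M)$, then $\tau\leq2+\max\{a,\,2b/(K+1)\}$.
\end{lemma}

\begin{proof}
See Appendix \ref{app_upper}.
\end{proof}

The next lemma goes in the opposite direction and applies to every rule. It shows that the two demands described after \eqref{eq_Q} are necessary for fast convergence.

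\begin{lemma}\label{lemma_necessary}
Suppose that (R1) and (R2) hold and $\rho<1$. The eigenvalues $\lambda_j$ of $\T$, counted with multiplicity, satisfy
\begin{equation}\label{eq_sum_rule}
\sum_j\frac1{1-\lambda_j}=\tr(\bar\F^{-1}\bar\G)+\tr\big(\M^\dagger(\Q+\N+\M)\big).
\end{equation}
Moreover, for every $\w\in\reals^{np}$,
\begin{align}
\w^T\Q\w&\leq2np\,\tau\ \w^T\M\w,\label{eq_M_large}\\
\w^T\M\w&\leq16(np)^3(K+1)\,\tau\ \max_i\w_i^T\bar\F\w_i.\label{eq_M_small}
\end{align}
\end{lemma}

\begin{proof}
See Appendix \ref{app_necessary}.
\end{proof}

When $r<r_p$, there is a set of at most $p+1$ nodes that no node sees in full. We make their costs steep along the vertices of a simplex. By \eqref{eq_M_large}, the dual matrix must then be large on a certain vector. On the other hand, (R3) expresses that matrix through problems in which some of these costs are flat, and there \eqref{eq_M_small} keeps it small. This conflict gives the lower bound in our main result.

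\begin{theorem}\label{thm_main}
Let $\chi:=\min\{\kappa,\beta^{(r_p-r)_+}\}$. For every connected graph and all $p\geq1$, $K\geq0$, and $r\geq1$,
\begin{equation}\label{eq_main}
\frac{3^{-p/2}}{20(np)^{5/2}}\sqrt{\frac{\chi}{K+1}}\ \leq\ \tau^*\ \leq\ 2+16mr_p\sqrt{\frac{\chi}{K+1}} .
\end{equation}
The lower bound also holds for $r=0$.
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix \ref{app_lower}. For the upper bound, we may assume $r\leq r_p$, because a rule can ignore information. Take $\alpha=\sqrt{(K+1)\chi}\geq1$.

If $\chi=\beta^{r_p-r}$, use the weights \eqref{eq_weights}. By Lemma \ref{lemma_helly}, we may take $a=nr_p\chi/\alpha$ and $b=8mr_p\alpha$ in Lemma \ref{lemma_upper}.

If $\chi=\kappa$, use scalar weights. The diameter is at most $2r_p$, so setting $\z=\x_1$ in \eqref{eq_Q} and summing along shortest paths gives $a=2nr_p\kappa/\alpha$. Since $\M_+\preceq2n\alpha\I\preceq2n\alpha\F$, we may take $b=2n\alpha$.

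In both cases, Lemma \ref{lemma_upper} and $n\leq2m$ give the claim.
\end{proof}

Since $\tau^*\geq1$, Theorem \ref{thm_main} implies \eqref{eq_headline}. Dropping the similarity assumption leaves a dichotomy.

\begin{corollary}\label{cor_threshold}
With $r=r_p$ and $\alpha=\sqrt{K+1}$, SC-PD satisfies
\begin{equation}\label{eq_rho_bar}
\rho\leq\bar\rho:=1-\Big(2+\frac{16mr_p}{\sqrt{K+1}}\Big)^{-1}
\end{equation}
for all positive definite Hessians. If $0\leq r<r_p$ and $\beta=\kappa$, then $\tau^*=\Theta(\sqrt\kappa)$ as $\kappa\to\infty$, and scalar weights attain this order.
\end{corollary}

\begin{proof}
Any positive definite Hessians satisfy the hypothesis of Lemma \ref{lemma_helly} for some $\beta$, and $\beta$ disappears from \eqref{eq_poincare} when $r=r_p$. Lemma \ref{lemma_upper} then gives \eqref{eq_rho_bar}. In the second claim $\chi=\kappa$, and the scalar weights used above have range $0$.
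\end{proof}

\begin{remark}\label{rmk_safeguards}
Eigenvalue safeguards impose a similar barrier at any range. Let $p\geq2$ and $\F_i=\diag(1,\dots,1,\kappa)$ for all $i$. Suppose that $\M_0\otimes\I\preceq\M\preceq\omega\M_0\otimes\I$ for some $n\times n$ matrix $\M_0$. Take a unit vector $\bv\perp\mathbf{1}$ and coordinate vectors $\e_1,\e_p$. Applying \eqref{eq_M_large} to $\bv\otimes\e_p$ and \eqref{eq_M_small} to $\bv\otimes\e_1$ gives
\[
\kappa\leq32(np)^5\omega(K+1)\tau^2 .
\]
The bounds in \cite[Lemma 2]{pdqn} give such an $\omega$ in terms of $n$ and the regularization parameters. With these fixed, the symmetric form of PD-QN has $\tau=\Omega(\sqrt\kappa)$ for every frozen choice of its matrices.
\end{remark}

We next ask when the rate can be made zero. Call a rule \emph{fully local} if $\G^{-1}$ and $\N$ also satisfy (R3). Call it \emph{semialgebraic} if its matrices are semialgebraic functions of $\F$. This covers every rule computed by a bounded number of arithmetic operations, comparisons, and extractions of polynomial roots.

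\begin{theorem}\label{thm_finite}
Let $\beta>1$. A fully local semialgebraic rule of range $r$ with $\rho=0$ on all of $\cF(\kappa,\beta)$ exists if and only if $r\geq\rad$. In that case, there is one of order $0$ that reaches $(\x^*,\y^*)$ within $2\rad+1$ iterations.
\end{theorem}

\begin{proof}
See Appendix \ref{app_finite}.
\end{proof}

Finally, we return to general costs and to Algorithm \ref{alg_scpd}.

\begin{assumption}\label{as_smooth}
Each $f_i$ is twice differentiable, with $\mu\I\preceq\nabla^2f_i\preceq L\I$ for some $0<\mu\leq L$, and $\nabla^2f_i$ is Lipschitz continuous with constant $L_2$.
\end{assumption}

BFGS matrices need not converge to the Hessians. This does no harm here, because \eqref{eq_rho_bar} holds for all positive definite matrices, including those that BFGS produces.

\begin{theorem}\label{thm_bfgs}
Let Assumption \ref{as_smooth} hold, and fix any matrices $\B_{k,0}\succ\zero$. Run Algorithm \ref{alg_scpd} with $r=r_p$, $\alpha=\sqrt{K+1}$, and $\J^T\y_0=\zero$. If $(\x_0,\y_0)$ is sufficiently close to $(\x^*,\y^*)$, then the matrices $\B_{k,t}$ and their inverses remain bounded, and
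\begin{equation}\label{eq_bfgs_rate}
\limsup_{t\to\infty}\|\x_t-\x^*\|^{1/t}\leq\bar\rho .
\end{equation}
For quadratic costs, no closeness is required.
\end{theorem}

\begin{proof}
See Appendix \ref{app_bfgs}.
\end{proof}

The rate in \eqref{eq_bfgs_rate} does not involve $\mu$ or $L$, although the neighborhood and the transient may. Bounded BFGS matrices, assumed in \cite[Assumption 3]{pdqn}, are here part of the conclusion. No counterpart of the dual curvature condition \cite[Assumption 4]{pdqn} is needed.

\section{Examples}\label{sec_examples}

On a tree, the radius is half the diameter, rounded up. Thus $r_p=\rad$ for every $p$. When $\beta=\kappa$, a single additional hop takes the best rule from order $\sqrt\kappa$ to finite termination.

Cycles separate the two thresholds. Place $n$ nodes on a circle and join each to the $q/2$ nearest nodes on either side. A ball of radius $r$ is an arc of $\min\{qr+1,n\}$ nodes. Among any $p+1$ nodes, two consecutive ones are at least $\lceil n/(p+1)\rceil$ positions apart, and evenly spaced nodes leave no larger gap. It follows that
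\begin{equation}\label{eq_cycle}
r_p=\left\lceil\frac{n-\lceil n/(p+1)\rceil}{q}\right\rceil,\qquad\rad=\left\lceil\frac{n-1}{q}\right\rceil .
\end{equation}
For the network with $n=20$ and $q=4$ used in \cite{pdqn}, we obtain $r_1=3$, $r_2=\dots=r_5=4$, and $r_p=\rad=5$ for $p\geq6$. In dimensions $2$ to $5$, all three regimes occur. Ranges up to $3$ give order $\sqrt\kappa$, range $4$ gives a rate independent of $\kappa$, and range $5$ permits finite termination.

The constants in \eqref{eq_main} are polynomial in $n$, so the theorem is also sharp on the exponential scale for large networks. Fix $p$, $q$, $K$, $r\geq1$, and $\beta>1$, and let $\kappa\geq\beta^n$. Then
\[
\log\tau^*=\frac{p}{p+1}\cdot\frac{n\log\beta}{2q}+O(\log n).
\]

\subsection{Discussion}

Theorem \ref{thm_main} is sharp in $\kappa$, $\beta$, and $K$. Its two constants are far apart, and we have not determined the exact dependence on $n$ and $p$. The lower bound is a worst-case statement, so it is compatible with the gains observed on random instances in \cite{pdqn,dish}. It concerns stationary rules with symmetric matrices. It does not cover stepsize schedules, additional memory, or matrices that keep adapting to the iterates, as those of PD-QN do. In particular, dual secant pairs can carry information from distant nodes. Whether a neighborhood secant update can extract enough of it to satisfy \eqref{eq_M_large} and \eqref{eq_M_small} with bounded $\tau$ is not settled here.

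\section{Conclusion}

We asked how much of the network's curvature a node must know for primal-dual preconditioning to overcome ill-conditioning. For stationary symmetric methods, the condition is that any $p+1$ Hessians be known together at some node. We found the optimal order of the convergence time at every range $r\geq1$, and showed that a BFGS implementation keeps the network-determined rate at the threshold. Finite termination by a fully local semialgebraic rule requires some node to know all the Hessians.

\appendices

\section{Proof of Lemma \ref{lemma_upper}}\label{app_upper}

Put $\A:=\F+\M$ and $\theta:=1+b/(K+1)$. Lemma \ref{lemma_series} gives $\A\preceq\G\preceq\theta\A$. An eigenvector $(\x,\y)$ of $\T$ with eigenvalue $\lambda$ satisfies $\J^T\y=\zero$ and
\begin{equation}\label{eq_eigenvector}
(1-\lambda)\G\x=\A\x+\y,\qquad(\lambda-1)\y=\lambda\M\x .
\end{equation}
Hence $\x\neq\zero$, and eliminating $\y$ gives
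\begin{equation}\label{eq_pencil}
\big[(\lambda-1)^2\G+(\lambda-1)\A+\lambda\M\big]\x=\zero .
\end{equation}

Suppose first that $\lambda$ is not real. Multiplying \eqref{eq_pencil} by the conjugate transpose $\x^H$ gives a real quadratic equation with roots $\lambda$ and $\bar\lambda$. Their product is $1-\x^H\A\x/\x^H\G\x\leq1-1/\theta$. Thus $1-|\lambda|\geq1/(2\theta)$.

Now let $\lambda$ and $\x$ be real. The matrix in \eqref{eq_pencil} equals
\[
(\lambda-1)^2(\G-\A)+\lambda(\lambda-1)\F+\lambda^2\M,
\]
which is positive definite for $\lambda\notin[0,1]$. So $\epsilon:=1-\lambda$ lies in $[0,1]$. Suppose that $\epsilon<1/\theta$. Then $\bar\F-\epsilon\bar\G\succeq(1-\epsilon\theta)\bar\F\succ\zero$, and the first equation in \eqref{eq_eigenvector} gives $\J^T(\F-\epsilon\G)\x=\zero$. These two facts show that $\x$ is not in the range of $\J$, so that $\x^T\M\x>0$. They also show that $\z=\zero$ minimizes $(\x-\J\z)^T(\F-\epsilon\G)(\x-\J\z)$. By \eqref{eq_Q},
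\[
\x^T(\F-\epsilon\G)\x\leq\x^T\Q\x\leq a\,\x^T\M\x .
\]
Equation \eqref{eq_pencil} reads $(1-2\epsilon)\M\x=\epsilon(\F-\epsilon\G)\x$. Multiplying by $\x^T$ yields $1-2\epsilon\leq a\epsilon$, that is, $\epsilon\geq1/(a+2)$.

In all cases $1/(1-|\lambda|)\leq\max\{2\theta,a+2\}$, as claimed.

\section{Proof of Lemma \ref{lemma_necessary}}\label{app_necessary}

Put $\A:=\F+\N$. The equation $(\I-\T)(\x,\y)=(\bxi,\bet)$ is
\begin{equation}\label{eq_resolvent}
\A\x+\y=\G\bxi,\qquad\M(\bxi-\x)=\bet .
\end{equation}
Since $\rho<1$, it is solvable for all $\bet\in\ker\J^T$. So the range of $\M$ is $\ker\J^T$, and its kernel is the range of $\J$. It follows that $\x=\bxi-\M^\dagger\bet+\J\z$, where $\z$ is determined by $\J^T\y=\zero$. With $\bPi:=\I-\J\bar\F^{-1}\J^T\F$, the solution is
\[
\x=\bPi(\bxi-\M^\dagger\bet)+\J\bar\F^{-1}\J^T\G\bxi,\qquad\y=\G\bxi-\A\x .
\]
The diagonal blocks of $(\I-\T)^{-1}$ are therefore $\bPi+\J\bar\F^{-1}\J^T\G$ and $\A\bPi\M^\dagger=(\Q+\N)\M^\dagger$. Since $\tr\bPi=(n-1)p=\tr(\M^\dagger\M)$, taking traces gives \eqref{eq_sum_rule}.

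There are fewer than $2np$ eigenvalues, so the left side of \eqref{eq_sum_rule} is at most $2np\tau$. The matrices $\bar\G$, $\Q$, and $\N+\M$ are positive semidefinite. Hence
\begin{equation}\label{eq_two_traces}
\tr(\bar\F^{-1}\bar\G)\leq2np\tau,\qquad\tr(\M^\dagger\Q)\leq2np\tau .
\end{equation}
As $\Q$ vanishes on $\ker\M$, the second inequality implies \eqref{eq_M_large}.

To prove \eqref{eq_M_small}, observe that $\I-\T$ is the restriction of
\[
\begin{bmatrix}\G^{-1}\A&\G^{-1}\\ \M\G^{-1}\A-\M&\M\G^{-1}\end{bmatrix}
\]
to a subspace that contains the range of this matrix. The two thus have the same nonzero eigenvalues. Let $\epsilon_j:=1-\lambda_j$ and $\C:=\G^{-1}(\A+\M)$. The traces of the block matrix and of its square give
\[
\sum_j\epsilon_j=\tr\C,\qquad\sum_j\epsilon_j^2=\tr(\C^2)-2\tr(\G^{-1}\M).
\]
By (R1), the eigenvalues of $\C$ are positive, so $\tr(\C^2)\leq(\tr\C)^2$. Since $|\epsilon_j|\leq2$,
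\[
2\tr(\G^{-1}\M)\leq\sum_{j\neq l}\epsilon_j\epsilon_l\leq16(np)^2 .
\]
Therefore $\M\preceq8(np)^2\G\preceq8(np)^2\D$. Next, $\D_i\preceq\tr(\bar\F^{-1}\D_i)\bar\F$ for each $i$, so
\[
\w^T\D\w\leq\tr(\bar\F^{-1}\bar\D)\max_i\w_i^T\bar\F\w_i .
\]
Finally, $\tr(\bar\F^{-1}\bar\D)\leq2np(K+1)\tau$ by (R2) and \eqref{eq_two_traces}. Combining the last three bounds proves \eqref{eq_M_small}.

\section{Proof of the Lower Bound in Theorem \ref{thm_main}}\label{app_lower}

If $r\geq r_p$, then $\chi=1$ and the bound follows from $\tau^*\geq1$. Assume that $\Delta:=r_p-r\geq1$. Fix a rule whose worst-case value $\hat\tau$ of $\tau$ on $\cF(\kappa,\beta)$ is finite.

Let $\cS$ attain the maximum in \eqref{eq_rp}, and put $s:=|\cS|$, so that $2\leq s\leq p+1$. For each node $i$, choose $\ell(i)\in\cS$ with $d(i,\ell(i))\geq r_p$. Choose vectors $\bu_k\in\reals^p$, for $k\in\cS$, with
\begin{equation}\label{eq_simplex}
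\bu_k^T\bu_l=\delta_{kl}-1/s .
\end{equation}
They are obtained by projecting the coordinate vectors of $\reals^s$ onto $\mathbf{1}^\perp$, which has dimension $s-1\leq p$. They sum to zero, and $\sum_k\bu_k\bu_k^T$ is an orthogonal projector.

\emph{The test problems.} Let $\gamma:=\chi^{1/\Delta}\in[1,\beta]$. For each $\cU\subseteq\cS$, define
\begin{equation}\label{eq_instances}
\F_i(\cU):=\I+\sum_{k\in\cU}\big(\gamma^{(\Delta-d(i,k))_+}-1\big)\bu_k\bu_k^T .
\end{equation}
This is a combination of the positive semidefinite matrices $\I-\sum_{k\in\cS}\bu_k\bu_k^T$ and $\bu_k\bu_k^T$, $k\in\cS$, which sum to $\I$. Each coefficient lies in $[1,\chi]$ and changes by at most a factor $\gamma$ across an edge. Hence $\F(\cU)\in\cF(\kappa,\beta)$. Write $\M(\cU)$ and $\Q(\cU)$ for the corresponding matrices, and define a test vector by $\x_i:=\bu_{\ell(i)}$.

\emph{The dual matrix is large on $\x$.} For $k\in\cS$ we have $\F_k(\cS)\succeq\chi\bu_k\bu_k^T$. Also $\ell(k)\neq k$, so $\bu_k^T\x_k=-1/s$. Thus $\sum_{k\in\cS}\bu_k^T(\x_k-\z)=-1$ for every $\z$. By the Cauchy--Schwarz inequality, \eqref{eq_Q}, and \eqref{eq_M_large},
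\begin{equation}\label{eq_large}
\chi/s\leq\x^T\Q(\cS)\x\leq2np\,\hat\tau\ \x^T\M(\cS)\x .
\end{equation}

\emph{The dual matrix is small on $\x$.} For $\cV\subseteq\cS$, define
\[
\hat\M(\cV):=\sum_{\cU\subseteq\cV}(-1)^{|\cV\setminus\cU|}\M(\cU).
\]
By inclusion--exclusion, $\M(\cS)=\sum_{\cV\subseteq\cS}\hat\M(\cV)$.

If $d(i,j)\leq r$, then $d(j,\ell(i))\geq\Delta$, so $\F_j(\cU)$ does not depend on whether $\ell(i)\in\cU$. By (R3), neither does the $i$th block row of $\M(\cU)$. Consequently, the $i$th block row of $\hat\M(\cV)$ vanishes whenever $\ell(i)\in\cV$. By symmetry, so does the $i$th block column. In particular, $\hat\M(\cS)=\zero$.

For $\cV\neq\cS$, choose $k_0\in\cS\setminus\cV$ and set
\[
\w_i:=\begin{cases}\bu_{\ell(i)}-\bu_{k_0},&\ell(i)\notin\cV,\\ \zero,&\ell(i)\in\cV.\end{cases}
\]
The vector $\w$ differs from $\x-\J\bu_{k_0}$ only in blocks where the rows and columns of $\hat\M(\cV)$ vanish. Since $\hat\M(\cV)\J=\zero$, we obtain
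\[
\x^T\hat\M(\cV)\x=\w^T\hat\M(\cV)\w\leq\sum_{\cU\subseteq\cV}\w^T\M(\cU)\w .
\]
By \eqref{eq_simplex}, $\|\w_i\|^2\leq2$ and $\bu_k^T\w_i=0$ for all $k\in\cV$. Hence $\w_i^T\bar\F(\cU)\w_i=n\|\w_i\|^2\leq2n$ for every $\cU\subseteq\cV$. Applying \eqref{eq_M_small} to the problem $\F(\cU)$ bounds each term on the right by $32n^4p^3(K+1)\hat\tau$. There are $3^s$ pairs $\cU\subseteq\cV\subseteq\cS$, so
\begin{equation}\label{eq_small}
\x^T\M(\cS)\x\leq32\cdot3^sn^4p^3(K+1)\hat\tau .
\end{equation}

Combining \eqref{eq_large} and \eqref{eq_small} with $s3^s\leq6p\,3^p$ gives
\[
\chi\leq384\cdot3^p(np)^5(K+1)\hat\tau^2 .
\]
The rule was arbitrary, so the lower bound in \eqref{eq_main} follows.

\section{Proof of Theorem \ref{thm_finite}}\label{app_finite}

\emph{Sufficiency.} Take a shortest-path spanning tree of height $h=\rad$, with root $o$. Let $\pi(i)$ be the parent of $i$, with $\pi(o):=o$. Following \cite{pdmm}, let $\bS_i$ be the sum of the Hessians in the subtree rooted at $i$. Set $\G=\diag(\bS_i)$ and $\N=\zero$. Define $\M$ by \eqref{eq_laplacians}, with weight $\bS_i$ on the edge $\{i,\pi(i)\}$ for $i\neq o$ and weight zero on the other edges. This rule is rational and fully local, with range $h$ and order $0$.

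Let $\x_t,\y_t$ denote the errors, and let $\bnu_{i,t}$ be the sum of $\y_{j,t}$ over the subtree rooted at $i$. Then $\bnu_{o,t}=\zero$ and $\bnu_{i,t+1}=\bnu_{i,t}+\bS_i(\x_{i,t+1}-\x_{\pi(i),t+1})$. Put $\z_{i,t}:=\bnu_{i,t}+\bS_i\x_{\pi(i),t}$. With $c$ ranging over the children of $i$,
\begin{align*}
\z_{i,t+1}&=\bnu_{i,t}+\bS_i\x_{i,t+1}\\
&=(\bnu_{i,t}-\y_{i,t})+(\bS_i-\F_i)\x_{i,t}=\sum\nolimits_c\z_{c,t}.
\end{align*}
Induction from the leaves shows that all $\z_{i,t}$ vanish for $t\geq h+1$. For such $t$, we have $\x_{o,t}=\zero$ and $\bS_i\x_{i,t+1}=-\bnu_{i,t}=\bS_i\x_{\pi(i),t}$. Induction from the root gives $\x_t=\zero$ for $t\geq2h+1$, and then $\y_t=\zero$ as well.

\emph{Necessity.} Suppose that such a rule exists with $r<\rad$. Restrict it to the problems $\F_i=a_i\I$ with $a\in(1,\beta)^n$. Each node is more than $r$ hops from some other node. Hence each entry $\phi$ of $\G^{-1}$, $\N$, $\M$, or $\F$ is a semialgebraic function of $a_{-j}$ for some $j$, where $a_{-j}$ omits the coordinate $a_j$. The graph of $\phi$ is a semialgebraic set with empty interior. It therefore lies in the zero set of a nonzero real polynomial, that is, $P_\phi(a_{-j},\phi)=0$.

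Let $\mathbb{K}$ be the countable field generated by the coefficients of these finitely many polynomials. Fix $a\in(1,\beta)^n$ with coordinates algebraically independent over $\mathbb{K}$. Then each entry is algebraic over one of the fields $\mathbb{K}(a_{-j})$. The element $\sigma:=a_1+\dots+a_n$ is prime in $\mathbb{K}[a]$. Let $\mathcal{O}$ be the ring of fractions in $\mathbb{K}(a)$ whose denominators are not divisible by $\sigma$. A nonzero polynomial that omits a variable is not divisible by $\sigma$, so $\mathcal{O}$ contains every $\mathbb{K}(a_{-j})$. All the entries are thus integral over $\mathcal{O}$.

Take $\bb_1=-\e_1$ and $\bb_i=\zero$ for $i>1$, and start from $\x_0=\y_0=\zero$. Each coordinate of $\x_t$ is an integer polynomial in the entries, so it is integral over $\mathcal{O}$. Since $\T$ is nilpotent, $\x_t=\x^*=\J\e_1/\sigma$ for some $t$. Hence $1/\sigma$ satisfies a monic equation over $\mathcal{O}$, say of degree $k$. Multiplying it by $\sigma^k$ gives $1\in\sigma\mathcal{O}$, which is false.

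\section{Proof of Theorem \ref{thm_bfgs}}\label{app_bfgs}

We combine the potential of Byrd and Nocedal \cite{byrd} with a standard argument for slowly varying systems \cite{desoer}. Let $\B_t$ and $\hat\B_t$ be the block diagonal matrices of the local estimates, and stack the variations into $\bu_t$ and $\bv_t$. Put
\[
\epsilon_t:=\max_k\frac{\|\B_{k,t}\bu_{k,t}-\bv_{k,t}\|}{\|\bu_{k,t}\|},
\]
with $0/0:=0$, and let $\epsilon_t:=0$ for $t<0$. Suppose for now that
\begin{equation}\label{eq_hypothesis}
L_2^2\sum_{t\leq t_0}\|\x_t-\x^*\|^2\leq1
\end{equation}
for some $t_0$. Below, $C$ denotes constants that do not depend on $t$, $t_0$, or $(\x_0,\y_0)$.

\emph{The matrices.} Fix a node and drop its index. Use coordinates in which its Hessian at the solution is $\I$. The function $\psi(\B):=\tr\B-\log\det\B-p$ is nonnegative, and its sublevel sets in the positive definite cone are compact. Scale a nonzero pair $(\bu,\bv)$ so that $\|\bu\|=1$, which does not change \eqref{eq_bfgs}. For $c:=\bu^T\z>0$, define
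\[
h(\z):=\frac{\|\z\|^2}{c}-1-\log c=\frac{\|\z-c\bu\|^2}{c}+(c-1-\log c).
\]
The last term lies between $(c-1)^2/(2\max\{1,c\})$ and $(c-1)^2/c$. Therefore
\begin{equation}\label{eq_h}
\frac{\|\z-\bu\|^2}{2\max\{1,c\}}\leq h(\z)\leq\frac{\|\z-\bu\|^2}{c}.
\end{equation}
The update \eqref{eq_bfgs} multiplies the determinant by $\bu^T\bv/\bu^T\B_t\bu$. Taking its trace as well, we find
\begin{equation}\label{eq_potential}
\psi(\B_{t+1})+h(\B_t\bu)=\psi(\B_t)+h(\bv).
\end{equation}
Assumption \ref{as_smooth} gives $\bu^T\bv\geq\mu/L$ and
\[
\|\bv-\bu\|\leq CL_2\big(\|\x_t-\x^*\|+\|\x_{t+1}-\x^*\|\big).
\]
By \eqref{eq_hypothesis} and \eqref{eq_h}, the sums of $\|\bv-\bu\|^2$ and of $h(\bv)$ over $t<t_0$ are at most $C$. Summing \eqref{eq_potential} then bounds both $\psi(\B_t)$ and the sum of $h(\B_t\bu)$.

Return to the stacked notation. We have shown that $\B_0,\dots,\B_{t_0}$ lie in a compact set $\cB$ of positive definite block diagonal matrices, which does not depend on $t_0$ or on the starting point. Using the lower bound in \eqref{eq_h}, we also obtain
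\begin{equation}\label{eq_square_sum}
\sum_{t<t_0}\epsilon_t^2\leq C,\qquad\|\B_{t+1}-\B_t\|\leq C\epsilon_t\quad(t<t_0).
\end{equation}
The second bound holds because $\z\mapsto\z\z^T/\bu^T\z$ is Lipschitz on $\{\|\z\|\leq C,\ \bu^T\z\geq1/C\}$, uniformly over unit vectors $\bu$.

\emph{The residuals.} Let $\bPi_0:=\I-\J\J^T/n$. Define $\bxi_t:=\bPi_0\x_t$, $\bet_t:=\nabla f(\x_t)+\y_t$, and $\w_t:=(\bxi_t,\bet_t)$. The vector $\x_t-\bxi_t-\x^*$ lies in the range of $\J$, so it is orthogonal to $\y_t$ and to $\nabla f(\x^*)$. Strong convexity gives
\[
\mu\|\x_t-\bxi_t-\x^*\|\leq\|\nabla f(\x_t-\bxi_t)+\y_t\|\leq\|\bet_t\|+L\|\bxi_t\|,
\]
and hence $\|\x_t-\x^*\|\leq C\|\w_t\|$.

For $\B\in\cB$, build $\G$ and $\M$ from $\B$ in place of $\F$. Define a linear map of $\ker\J^T\times\reals^{np}$ by
\[
\R(\B)(\bxi,\bet):=\big(\bxi+\bPi_0\bu,\ \bet+\B\bu+\M(\bxi+\bu)\big),
\]
where $\bu:=-\G^{-1}(\bet+\M\bxi)$. Algorithm \ref{alg_scpd} satisfies
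\begin{equation}\label{eq_residual}
\w_{t+1}=\R(\hat\B_t)\w_t+(\zero,\ \bv_t-\hat\B_t\bu_t).
\end{equation}
The map $(\x,\y)\mapsto(\bPi_0\x,\B\x+\y)$ is injective on $\reals^{np}\times\ker\J^T$ because $\bar\B\succ\zero$. By a dimension count, it is a bijection onto $\ker\J^T\times\reals^{np}$. It conjugates the error map $\T$ of the quadratic problem with Hessian $\B$ to $\R(\B)$. By Corollary \ref{cor_threshold}, the spectral radius of $\R(\B)$ is at most $\bar\rho$.

\emph{The rate.} Fix $\varrho\in(\bar\rho,1)$. The map $\R$ is smooth, hence Lipschitz on $\cB$. By compactness, its resolvents are uniformly bounded on a circle of radius strictly between $\bar\rho$ and $\varrho$. Cauchy's integral formula then provides an integer $k\geq1$ with $\|\R(\B)^k\|\leq\varrho^k$ for all $\B\in\cB$. From here on, $C$ may depend on $\varrho$.

Let $t+k\leq t_0$, and put $\delta_t:=\sum_{j=t-r}^{t+k-1}\epsilon_j\leq C$. We have $\|\bu_j\|\leq C\|\w_j\|$. By \eqref{eq_square_sum} and \eqref{eq_residual}, for $t\leq j<t+k$ we can write $\w_{j+1}=(\R(\hat\B_t)+\E_j)\w_j$ with $\|\E_j\|\leq C\delta_t$. It follows that
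\[
\|\w_{t+k}\|\leq\varrho^k(1+C\delta_t)\|\w_t\| .
\]
In addition, $\|\w_{t+1}\|\leq C\|\w_t\|$ for all $t\leq t_0$, since $\hat\B_t\in\cB$ and $\|\bv_t\|\leq L\|\bu_t\|$. Multiply these estimates and use $\sum_{j<t}\epsilon_j\leq C\sqrt t$ for $t\leq t_0$. This gives
\begin{equation}\label{eq_decay}
\|\w_t\|\leq C\varrho^te^{C\sqrt t}\|\w_0\|\qquad(t\leq t_0+1).
\end{equation}

For one fixed $\varrho$, \eqref{eq_decay} implies $\sum_{t\leq t_0+1}\|\x_t-\x^*\|^2\leq C\|\w_0\|^2$. If $L_2\|\w_0\|$ is small enough, then \eqref{eq_hypothesis} holds for $t_0=0$ and, by induction, for every $t_0$. This smallness holds near $(\x^*,\y^*)$, and it always holds for quadratic costs, where $L_2=0$. Thus all $\B_t$ lie in $\cB$, and \eqref{eq_decay} holds for all $t$ and every $\varrho\in(\bar\rho,1)$. This proves \eqref{eq_bfgs_rate}.

\end{document}
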